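\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\bf Interlacing of eigenvalues and time optimal control\\
of three level quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum time problem for the driftless evolution operator of a
quantum system in which a control, bounded in Euclidean norm, couples one level to
all the others. For three levels, and an operation on the two lower ones with
eigenvalues $e^{\pm2\pi ia}$, $0<a<\frac13$, Albertini, D'Alessandro and Sheller
formulated an integer optimization problem and solved it by a long analysis of
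cases. We give a short, self-contained proof of their theorem. The constraints say
that five numbers interlace, and the cost is a sum of three products of the gaps
between them. The same observation, with the known form of the geodesics, gives
the minimum time for every final condition in $S(U(n-1)\times U(1))$ and every $n$.
It also shows that the interpretation of their theorem needs a correction: the
value of the integer problem is the minimum time up to a global phase only when
$a\le\frac29$.
\end{abstract}

\section{Introduction}

Consider an $n$-level quantum system, with levels numbered $0,\dots,n-1$, where the
control fields act on the transitions between level $0$ and each of the others. For
$n=3$ this is a $\Lambda$-system. In the interaction picture the evolution operator
satisfies
\begin{equation}\label{system}
\dot U=V(t)U,\qquad U(0)={\bf 1},\qquad V(t)\in{\cal P},\qquad
\Tr(VV^\dagger)\le2 .
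\end{equation}
Here $\mathfrak{su}(n)={\cal K}\oplus{\cal P}$, where ${\cal K}$ consists of the
block diagonal matrices with blocks of sizes $1$ and $n-1$, and ${\cal P}$ of those
whose two diagonal blocks vanish. The task is to reach a given $X_f$ as fast as
possible. We are concerned with final conditions in
$e^{\cal K}=S(U(n-1)\times U(1))$, and we write $\tilde X_f\in U(n-1)$ for the lower
block of $X_f$.

This is a $K-P$ problem, for which the following is standard. Every $X_f\in SU(n)$
is reached by a minimum time trajectory, and such a trajectory has the form
\begin{equation}\label{geodesic}
U(t)=e^{At}e^{(-A+P)t},\qquad A\in{\cal K},\quad P\in{\cal P},\quad
\Tr(PP^\dagger)=2 .
\end{equation}
Conversely, each curve \eqref{geodesic} solves \eqref{system} with
$V=e^{At}Pe^{-At}$. The formula is due to Jurdjevi\'c \cite{Jur}. See \cite{ABB}
for existence, and \cite[Proposition 1]{BCG} for the exclusion of strictly abnormal
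extremals. What remains is to decide which of the infinitely many curves
\eqref{geodesic} through $X_f$ arrives first.

Boscain, Chambrion and Gauthier \cite{BCG} solved the problem of population
transfer in a $\Lambda$-system. Albertini, D'Alessandro and Sheller \cite{ADS}
turned to operations $\tilde X_f\in SU(2)$ with eigenvalues $e^{\pm2\pi ia}$,
$0<a<\frac13$, and were led to a minimization over four integers. Their main result,
Theorem 2 of \cite{ADS}, gives the minimum and a minimizer. Its proof divides the
parameters into three regions, relates the regions by symmetries, locates the
maximum of a quadratic function on a box, and then compares twelve cases. Perrier
and Jackson \cite{PJ} revisited the $\Lambda$-system with a restricted family of
paths, whose optimality they put forward as a conjecture. We know of no other proof
of the theorem.

For general $n$ the question is an isoholonomic problem \cite{Mon} on
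$\mathbb{CP}^{n-1}$. Extremal loops for particular gates were found in \cite{THN}.
S\"onnerborn \cite{Son} proved a general lower bound, and showed that it is sharp
when there are at least as many auxiliary levels as computational ones. Bauer, Han
and Yang \cite{BHY1,BHY2} determined the leading term of the minimum time as
$X_f\in e^{\cal K}$ approaches the identity.

Our purpose is to prove the theorem of \cite{ADS} in a simpler way. We take as
variables the gaps between the eigenvalues of two Hermitian matrices attached to
\eqref{geodesic}. The constraints then say that the gaps are positive, the target
determines them modulo $1$, and the cost increases with each of them.

Section \ref{reduction} introduces the two matrices, and Section \ref{integer}
derives the integer problem. Section \ref{solution} contains the new proof (Theorem
\ref{main}). It uses only the statement of the integer problem and can be read on
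its own. In Section \ref{general} the method gives the minimum time for all
$X_f\in e^{\cal K}$ (Theorem \ref{time}), a formula which to our knowledge is new.
There we also show that, although the theorem of \cite{ADS} solves the integer
problem correctly, that problem is not always equivalent to the control problem.
Section \ref{conclusions} has two examples. The description of the orbit space in
\cite{ADS} is not needed here, but we give a short proof of it in the Appendix.

\section{Symmetry reduction and interlacing}\label{reduction}

Write the final time as $t=2\pi T>0$, and define traceless Hermitian matrices by
$2\pi iH=At$ and $2\pi iM=(A-P)t$. Then
\begin{equation}\label{HM}
H=\begin{pmatrix}h_0&0\\0&D\end{pmatrix},\quad
M=\begin{pmatrix}h_0&w^\dagger\\w&D\end{pmatrix},\quad \|w\|=T,\quad
U(t)=e^{2\pi iH}e^{-2\pi iM}.
\end{equation}
Conversely, any such pair with $w\ne0$ comes from the curve \eqref{geodesic} with
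$A=iH/T$ and $P=i(H-M)/T$.

As in \cite{AD,ADS}, we use the invariance of \eqref{system} under conjugation by
block diagonal unitary matrices. It shows that the minimum time for
$X_f\in e^{\cal K}$ depends only on the spectrum of $\tilde X_f$, and it allows us to
take $D$ diagonal. The next lemma is the classical interlacing theorem for bordered
matrices and its converse (cf.\ \cite[Section 4.3]{HJ}). We denote by $e_0$ the
first coordinate vector.

\begin{lemma}\label{interlace}
Let $D=\diag(h_1,\dots,h_d)$ with $h_1>\dots>h_d$, and let $M$ be a Hermitian
matrix of size $d+1$ of the form shown in \eqref{HM}, with arbitrary trace. If every
$w_j$ is nonzero, then no eigenvector of $M$ is orthogonal to $e_0$, and the
eigenvalues $\mu_j$ of $M$ satisfy
\begin{equation}\label{chain}
\mu_0>h_1>\mu_1>\dots>h_d>\mu_d,
\end{equation}
\begin{equation}\label{traces}
h_0=\sum_{j=0}^d\mu_j-\sum_{j=1}^dh_j,\qquad
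2\|w\|^2=\sum_{j=0}^d\mu_j^2-\sum_{j=0}^dh_j^2 .
\end{equation}
Conversely, any numbers satisfying \eqref{chain} arise from such a matrix.
\end{lemma}

\begin{proof}
An eigenvector $(0,v)$ would have $v$ an eigenvector of $D$ with $w^\dagger v=0$,
which forces some $w_j$ to vanish. Put $p(z)=\det(z-M)$ and $q(z)=\det(z-D)$.
Expanding the determinant gives
\begin{equation}\label{weights}
p(h_j)=-|w_j|^2q'(h_j),\qquad j=1,\dots,d .
\end{equation}
So $p(h_j)$ has sign $(-1)^j$, and for a monic polynomial of degree $d+1$ this is
equivalent to \eqref{chain}. The formulas \eqref{traces} are obtained by computing
$\Tr M$ and $\Tr M^2$. For the converse, put $p(z)=\prod_j(z-\mu_j)$, and define
$h_0$ by \eqref{traces} and $w_j>0$ by \eqref{weights}. Then $\det(z-M)-p(z)$ has
degree less than $d$ and vanishes at $h_1,\dots,h_d$, so it is zero.
\end{proof}

\section{Three level systems and the integer optimization problem}\label{integer}

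Let $n=3$ and fix $0<a<\frac13$. The problem posed in \cite{ADS} is the following.

\medskip
\noindent{\bf Problem 1.} {\it Minimize $t=2\pi T>0$ over $A,P$ as in
\eqref{geodesic}, subject to two conditions: the lower block of $e^{At}$ has
eigenvalues $e^{\pm2\pi ia}$, and $e^{(-A+P)t}$ is a scalar matrix.}

\medskip
\noindent Its integer form is Problem 2 of \cite{ADS}, taken with
$\hat\beta=-\hat\alpha$ and with the sign of $\hat\alpha$ left free, as in their
theorem.

\medskip
\noindent{\bf Problem 2.} {\it For $\hat\alpha\in\{a,-a\}$, integers $k,l,r$, and
$s\ge0$ with $s+\frac k2\in\mathbb Z$, put
\[
\phi=\hat\alpha+l,\qquad\psi=-\hat\alpha+r,\qquad
p(z)=\Big(z+\frac k3\Big)\Big(z-\frac k6-s\Big)\Big(z-\frac k6+s\Big).
\]
Minimize
\begin{equation}\label{cost}
T^2=\frac{k^2}{12}+s^2-(\phi^2+\psi^2+\phi\psi)
\end{equation}
subject to $\psi<\phi$ and $p(\phi)<0<p(\psi)$.}

\begin{proposition}\label{equivalence}
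The two problems have the same admissible values of $T^2$. An admissible point of
Problem 2 gives a trajectory which ends at
$e^{2\pi ik/3}\diag(1,e^{2\pi i\hat\alpha},e^{-2\pi i\hat\alpha})$.
\end{proposition}

\begin{proof}
The first condition of Problem 1 says that $D$ has eigenvalues $\phi>\psi$ of the
stated form. The second says that the eigenvalues of $M$, whose sum is zero, are
congruent modulo $1$. Equivalently, they are $-\frac k3$ and $\frac k6\pm s$ for some
$k,s$ as above. Since $\phi,\psi\notin\frac13\mathbb Z$, neither is an eigenvalue of
$M$, so $w_1,w_2\neq0$ by \eqref{weights}. Lemma \ref{interlace} gives the
constraints, and \eqref{traces} becomes \eqref{cost}. Conversely, given an admissible
point of Problem 2, the lemma supplies $M$, with $h_0=-\phi-\psi$ and
$e^{-2\pi iM}=e^{2\pi ik/3}{\bf 1}$.
\end{proof}

\section{Solution of the integer optimization problem}\label{solution}

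\begin{theorem}[{\cite[Theorem 2]{ADS}}]\label{main}
Let $0<a<\frac13$. If $a\le\frac4{15}$, the minimum in Problem 2 is $T^2=2a-a^2$,
attained at $\hat\alpha=-a$, $(k,s,l,r)=(0,1,1,-1)$. If $a\ge\frac4{15}$, it is
$T^2=\frac43-3a-a^2$, attained at $\hat\alpha=a$, $(k,s,l,r)=(2,2,2,-1)$.
\end{theorem}

\begin{proof}
Let $\mu_0\ge\mu_1\ge\mu_2$ be the roots of $p$. They have sum zero and differ by
integers, so they are all congruent to $0$, all to $\frac13$, or all to $-\frac13$
modulo $1$. As $p$ is a monic cubic, the constraints are equivalent to
$\mu_0>\phi>\mu_1>\psi>\mu_2$, that is, to the positivity of the gaps
\[
x_1=\mu_0-\phi,\qquad y_1=\phi-\mu_1,\qquad x_2=\mu_1-\psi,\qquad y_2=\psi-\mu_2 .
\]
By \eqref{cost}, $2T^2=\mu_0^2+\mu_1^2+\mu_2^2-\phi^2-\psi^2-(\phi+\psi)^2$. Express
each term by $\mu_1$ and the gaps, using $-(\phi+\psi)=\mu_1+x_1-y_2$ for the last
one. Then $\mu_1$ cancels, leaving
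$2T^2=(x_1+y_1)^2+(x_2+y_2)^2-y_1^2-x_2^2-(x_1-y_2)^2$. Hence
\begin{equation}\label{key}
T^2=x_1y_1+x_1y_2+x_2y_2 .
\end{equation}

{\it Case 1: the roots are integers.} Let $\theta\in\{a,1-a\}$ be the fractional
part of $\hat\alpha$. A positive number is at least its fractional part, so
$y_1,x_2\ge\theta$ and $x_1,y_2\ge1-\theta$. By \eqref{key},
\[
T^2\ge2\theta(1-\theta)+(1-\theta)^2=1-\theta^2\ge2a-a^2 .
\]

{\it Case 2: the roots are not integers.} Replacing $(\mu_0,\phi,\mu_1,\psi,\mu_2)$ by
$(-\mu_2,-\psi,-\mu_1,-\phi,-\mu_0)$ changes neither $T^2$ nor the classes of $\phi$
and $\psi$ modulo $1$. So we may assume that the roots are congruent to $\frac13$.
Since $|\hat\alpha|<\frac13$, the splitting of the gaps into fractional and integer
parts is
\[
(x_1,y_1,x_2,y_2)=\big(\tfrac13-\hat\alpha,\ \tfrac23+\hat\alpha,\
\tfrac13+\hat\alpha,\ \tfrac23-\hat\alpha\big)+(n_1,n_2,n_3,n_4),\qquad n_j\ge0 .
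\]
We have $n_1+n_2-n_3-n_4=\mu_0-2\mu_1+\mu_2=-3\mu_1\equiv2\pmod 3$. Therefore
$N:=n_1+n_2+2n_3+2n_4$ is congruent to $2$ modulo $3$, and $N\ge2$. Expanding
\eqref{key} and dropping the products $n_in_j$, we get
\begin{align*}
T^2&\ge\tfrac23-\hat\alpha-\hat\alpha^2+\tfrac43n_1+\big(\tfrac13-\hat\alpha\big)n_2
+\big(\tfrac23-\hat\alpha\big)n_3+\tfrac23n_4\\
&\ge\tfrac23-a-a^2+\big(\tfrac13-a\big)N\ \ge\ \tfrac43-3a-a^2 .
\end{align*}

The two points in the statement are admissible, with gaps $(a,1-a,1-a,a)$ and
$(\frac13-a,\frac83+a,\frac13+a,\frac23-a)$. By \eqref{key} they attain the bounds of
Case 1 and Case 2, respectively. Finally, $2a\le\frac43-3a$ exactly when
$a\le\frac4{15}$.
\end{proof}

\section{Minimum time for final conditions in $S(U(n-1)\times U(1))$}\label{general}

Formula \eqref{key} holds in every dimension. In the setting of Lemma
\ref{interlace}, put $x_j=\mu_{j-1}-h_j$ and $y_j=h_j-\mu_j$. Then
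\begin{equation}\label{area}
\|w\|^2=\sum_{1\le i\le j\le d}x_iy_j .
\end{equation}
Indeed, the numbers $c_j=\mu_j+x_1+\dots+x_j$ satisfy $c_0=\mu_0$, $c_d=h_0$ and
$c_{j-1}=c_j+y_j$. Thus
\[
(c_{j-1}^2-c_j^2)-(h_j^2-\mu_j^2)=2y_j(c_j-\mu_j)=2y_j(x_1+\dots+x_j),
\]
and by \eqref{traces} the left hand sides add up to $2\|w\|^2$. This identity is
known: it is the formula for the area of the Young diagram associated with two
interlacing sequences, familiar from the work of Kerov \cite{Ker}.

\begin{theorem}\label{time}
Let $n\ge2$ and $X_f\in S(U(n-1)\times U(1))$. Write the eigenvalues of $\tilde X_f$ as
$e^{2\pi i\theta_j}$, with $1>\theta_1\ge\dots\ge\theta_{n-1}\ge0$. The minimum time in
which \eqref{system} reaches $X_f$ is $2\pi T$, where
\begin{equation}\label{formula}
T^2=\sum_{1\le i\le j\le n-1}(1-\theta_i)\,\theta_j .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $X_f\ne{\bf 1}$. The right hand side of \eqref{formula} equals
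\[
G(\theta):=\sum_{i\le j}\big(\min(\theta_i,\theta_j)-\theta_i\theta_j\big),
\]
and $G$ is unchanged if its arguments are permuted or zeros are appended.

Take a minimum time trajectory and its pair \eqref{HM}. In each eigenspace of $D$,
choose an orthonormal basis with at most one vector not orthogonal to $w$. After
reordering, $D$ is diagonal, $w_j\ne0$ exactly for $j\le d$, and $h_1>\dots>h_d$. On
the coordinates $j>d$ the matrices $H$ and $M$ agree, so $X_f$ is the identity there.
On the coordinates $0,\dots,d$ we apply Lemma \ref{interlace}. Since
$e^{-2\pi iM}=e^{-2\pi iH}X_f$ is block diagonal, it has $e_0$ as an eigenvector. But
$e_0$ has a nonzero component along each of the $d+1$ eigenvectors in the lemma, so
$\mu_0,\dots,\mu_d$ are congruent modulo $1$.

It follows that $x_j+y_j\in\mathbb Z$, and that the eigenvalues of $\tilde X_f$ are
$e^{2\pi iy_1},\dots,e^{2\pi iy_d}$ together with $n-1-d$ ones. Let $\eta_j$ be the
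fractional part of $y_j$. The gaps are positive, so $y_j\ge\eta_j$ and
$x_j\ge1-\eta_j$. By \eqref{area},
\[
T^2\ge\sum_{i\le j\le d}(1-\eta_i)\eta_j\ge G(\eta)=G(\theta).
\]

For equality, let $d$ be the number of nonzero $\theta_j$. Apply the converse part
of Lemma \ref{interlace} to $\mu_j=-j$ and $h_j=\theta_j-j$, whose gaps are
$x_j=1-\theta_j$ and $y_j=\theta_j$. Extend $H$ and $M$ by zeros to size $n$, and make
them traceless by subtracting the same multiple of ${\bf 1}$ from both, which does
not affect $e^{2\pi iH}e^{-2\pi iM}$. This product is diagonal, with lower block
$\diag(e^{2\pi i\theta_j})$, and $T^2=G(\theta)$ by \eqref{area}.
\end{proof}

The proof is constructive, since \eqref{weights} gives $w$, and hence the optimal
control. The terms $i=j$ in \eqref{formula} make up the lower bound of \cite{Son}.
The ordering of the $\theta_j$ plays the same role as in Brockett's formula for free
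nilpotent groups of step two (see \cite[Proposition 15]{RS}).

We can now compare Problem 2 with the control problem. In $SU(3)$ a global phase is a
power of $\omega=e^{2\pi i/3}$.

\begin{corollary}\label{phase}
Let $X_f=\diag(1,\tilde X_f)$, where $\tilde X_f$ has eigenvalues $e^{\pm2\pi ia}$ and
$0<a<\frac13$. The minimum time is given by $T^2=2a-a^2$ for $X_f$, and by
$T^2=\frac23-a-a^2$ for each of $\omega X_f$ and $\omega^2X_f$. Up to a global phase it is
therefore given by the first expression when $a\le\frac29$, and by the second when
$a\ge\frac29$.
\end{corollary}

\begin{proof}
Apply \eqref{formula} to $(1-a,a)$, $(\frac13+a,\frac13-a)$ and $(\frac23+a,\frac23-a)$.
\end{proof}

In \cite{ADS} the value in Theorem \ref{main} is also presented as the minimum time
up to a global phase. This is correct for $a\le\frac29$. For
$\frac29<a\le\frac4{15}$ the value is the minimum time for $X_f$ itself, but
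$\omega X_f$ can be reached sooner. For $\frac4{15}<a<\frac13$ the corresponding
trajectory ends, up to conjugation, at $\omega^2X_f$, and its $T^2$ exceeds the minimum
for that point by $\frac23-2a$. The discrepancy enters with Problem 1, which
prescribes the spectrum of $e^{At}$ exactly, although the target prescribes it only up
to the scalar factor $e^{(-A+P)t}$. This is the origin of the term $(\frac13-a)N$ in
Case 2 above.

\section{Conclusions}\label{conclusions}

To find an optimal control for a final condition in $e^{\cal K}$, one orders the
eigenphases of $\tilde X_f$, places them between consecutive integers, and computes
$w$ from \eqref{weights}. We illustrate this for $n=3$, where the integers can be
taken to be $1,0,-1$, so that $p(z)=z^3-z$.

\begin{example}
The Hadamard-like gate of \cite{ADS} has $a=\frac18$. Here
$H=\diag(0,\frac78,-\frac78)$ and $w_1^2=w_2^2=\frac{15}{128}$. Hence
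$T^2=\frac{15}{64}$ and $t=\frac{\sqrt{15}\,\pi}4$, in agreement with \cite{ADS}.
\end{example}

\begin{example}
Let $a=\frac3{10}$. Theorem \ref{main} gives $T^2=\frac{103}{300}$, and by Proposition
\ref{equivalence} the trajectory ends at
$\omega^2\diag(1,e^{2\pi ia},e^{-2\pi ia})$. Take instead
\[
H=\diag\Big(-\frac13,\ \frac{29}{30},\ -\frac{19}{30}\Big),\qquad
w_1^2=\frac{1711}{43200},\qquad w_2^2=\frac{10241}{43200}.
\]
Then $M$ has eigenvalues $1,0,-1$, so the trajectory ends at $e^{2\pi iH}$. This is
the same point, now reached with $T^2=w_1^2+w_2^2=\frac{83}{300}$.
\end{example}

The method depends on two features of the problem. One of the blocks has size one,
which gives the interlacing, and the final condition lies in $e^{\cal K}$, which fixes
the gaps modulo $1$. We have not treated final conditions outside $e^{\cal K}$ or
other $K-P$ decompositions.

\appendix
\section{The orbit space}

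For $x$ in the closed unit disc $\bar D_1$, let
\[
R_x=\begin{pmatrix}x&\sqrt{1-|x|^2}\\-\sqrt{1-|x|^2}&\bar x\end{pmatrix}
\oplus{\bf 1}_{n-2}.
\]
In $\bar D_1\times SU(n-1)$, identify $(x,Z)$ with $(x,Z')$ in two situations: when
$|x|<1$ and $Z,Z'$ are conjugate under $S(U(1)\times U(n-2))$, and when $|x|=1$ and
the matrices $\diag(\bar x,1,\dots,1)Z$ and $\diag(\bar x,1,\dots,1)Z'$ have the same
spectrum. Give the resulting space $Q$ the quotient topology, which is the one used
in the continuity argument of \cite{ADS}.

\begin{proposition}[{\cite[Theorem 1]{ADS}}]
For $n\ge2$, the map $(x,Z)\mapsto R_x\diag(1,Z)$ induces a homeomorphism from $Q$ onto
the space of orbits of $SU(n)$ under conjugation by $e^{\cal K}$.
\end{proposition}

\begin{proof}
Scalars act trivially, so the orbits are those of $\Gamma=1\oplus U(n-1)$. Conjugation
by $g\in\Gamma$ multiplies the first column by $g$. Each unit vector is carried by
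$\Gamma$ to exactly one vector $R_xe_0$, and the elements of $SU(n)$ with this first
column are the matrices $R_x\diag(1,Z)$. So every orbit contains such a matrix, and
two of them lie in one orbit exactly when they have the same $x$ and are conjugate
under the stabilizer of $R_xe_0$ in $\Gamma$.

If $|x|<1$, the stabilizer is ${\bf 1}_2\oplus U(n-2)$. It commutes with $R_x$ and
conjugates $Z$ by $1\oplus U(n-2)$. If $|x|=1$, it is all of $\Gamma$, and it conjugates
the lower block $\diag(\bar x,1,\dots,1)Z$ by an arbitrary unitary matrix. These are
the identifications defining $Q$. The induced map is thus a continuous bijection from
a compact space to the orbit space of a compact group action on $SU(n)$. The latter
is Hausdorff, so the map is a homeomorphism.
\end{proof}

\end{document}
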